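# The price of an unknown product distribution in Bayesian optimization with partially specified queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization with partially specified queries, a learner sets at most $\kappa$ of $d$ input variables, and at most $m$ remaining variables are drawn at random. When these variables are independent with unknown distributions, the existing regret bound pays $\sqrt{dmT}\log T$ for learning the distributions in $T$ iterations. We determine how far this term can be lowered, up to logarithmic factors, for every nontrivial family of control sets. Throughout, the scales of the objective and of its partial derivatives are held fixed. The answer is $\sqrt{\Psi T}$ for an explicit combinatorial index $\Psi$ of the family. We give an algorithm with Bayes regret $\tilde O(\sqrt{\kappa T\gamma_T}+\sqrt{\Psi T})$, where $\gamma_T$ is the maximum information gain. For $T\ge(\kappa+1)^2\Psi$, we prove a worst-case lower bound $\Omega(\sqrt{\Psi T})$, which holds even for a known objective or a rank-one kernel. If any $\kappa$ variables may be controlled, the resulting rate is $\sqrt{\kappa T}\min\{m^{1/4},\kappa^{1/6}\}$. In particular, the worst case over all families is $d^{2/3}\sqrt T$ rather than $d\sqrt T$.

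**Keywords** Bayesian optimization · multi-armed bandit · product distribution · regret lower bound

## 1 Introduction

Bayesian optimization (BO) searches for a maximizer of a costly function $f$ through a sequence of noisy evaluations. In many applications, only part of the input is in the learner's hands. A customer who orders a component, for example, fixes a few of its dimensions and learns the others on delivery.

Hayashi et al. (2022) formalized this situation as BO with partially specified queries (BOPSQ). In each iteration, the learner picks a control set $I$ from a family $\mathcal I\subset2^{[d]}$ and sets the variables in $I$. The other variables are drawn at random and revealed. For independent variables with unknown distributions, they bounded the Bayes regret of their algorithm TSPSQ-UNKNOWN by
$$O\left(\sqrt{dT\gamma_T\log T}+\sqrt{dmT}\,\log T\right),\tag{1}$$
where $m$ is the largest number of uncontrolled variables. The first term equals their bound for a known distribution. The second term is the price of not knowing it, and they gave no lower bound for this price.

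Two answers suggest themselves. The rate $\sqrt{dmT}$ is optimal for linear semi-bandits (Kveton et al. 2015), so (1) might be tight. Alternatively, independence removes the factor $\sqrt m$ in that problem (Degenne and Perchet 2016), so the price might be $\sqrt{dT}$. In this paper, we show that neither answer is correct.

Our contributions are as follows. They concern independent input variables and the regularity conditions of Hayashi et al. (2022), whose constants we hold fixed. We write $\kappa$ for the largest size of a control set.

1. We define an index $\Psi=\Psi(\mathcal I)\le2\kappa\min\{m^{1/2},\kappa^{1/3}\}$ and give an algorithm with Bayes regret $\tilde O(\sqrt{\kappa T\gamma_T}+\sqrt{\Psi T})$. The guarantee is statistical, and we do not claim computational efficiency.
2. For every nontrivial family and every $T\ge(\kappa+1)^2\Psi$, we construct a known objective, and also a rank-one kernel, for which every algorithm has worst-case regret $\Omega(\sqrt{\Psi T})$. If any half of the variables may be controlled, this is $\Omega(d^{2/3}\sqrt T)$.
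3. We show that a new algorithm is needed. On an instance with two control sets, TSPSQ-UNKNOWN has regret $\Omega(\min\{T,d\sqrt T\log T\})$, whereas $\tilde O(\sqrt{dT})$ is attainable.

Section 2 collects the facts on Gaussian processes that we use. Section 3 states the problem and defines $\Psi$. Sections 4 and 5 present the upper and lower bounds. Section 6 discusses earlier work, and Sect. 7 concludes. The main proofs are in the appendices.

## 2 Review of Bayesian optimization

Let $f\sim\mathcal{GP}(\mu_0,k)$ be a Gaussian process (GP) on $\mathcal X=[0,1]^d$. An evaluation at $x_t$ returns $y_t=f(x_t)+\epsilon_t$ with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$. After $t$ adaptively chosen evaluations, the posterior is $\mathcal{GP}(\mu_t,k_t)$, and we write $\sigma_t^2(x)=k_t(x,x)$. We allow a nonzero prior mean, so a known objective is the special case $k=0$.

The maximum information gain is
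$$\gamma_T=\sup_{x_1,\dots,x_T\in\mathcal X}\tfrac12\log\det\left(\mathrm{Id}+\sigma^{-2}[k(x_i,x_j)]_{i,j}\right).$$
If $k(x,x)\le1$, then every input sequence satisfies (Srinivas et al. 2012)
$$\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le\frac{2\gamma_T}{\log(1+\sigma^{-2})}.\tag{2}$$

We also use Gaussian concentration (Boucheron et al. 2013, Theorem 5.8). If $(W_j)$ is a finite centered Gaussian vector whose standard deviations are at most $s$, then for $\lambda>0$,
$$\mathbb P\left(\max_j|W_j|>\mathbb E\max_j|W_j|+\lambda s\right)\le e^{-\lambda^2/2}.\tag{3}$$

## 3 Problem setting

### 3.1 Notation

Let $\mathcal I\subset2^{[d]}$ be a nonempty family of control sets, and let $\mathcal I_{\max}$ consist of its inclusion-maximal members. We write $\bar I=[d]\setminus I$, $\kappa=\max_{I\in\mathcal I}|I|$, and $m=\max_{I\in\mathcal I}|\bar I|$.

We always assume that $\mathcal I$ is *nontrivial*, meaning $\mathcal I\ne\{\emptyset\}$ and $[d]\notin\mathcal I$. In the excluded cases, the learner either has no decision to make or can run standard BO.

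For a continuously differentiable function $h$, let
$$\|h\|=\max\Big\{\sup_x|h(x)|,\ \max_i\sup_x|\partial h(x)/\partial x^{(i)}|\Big\}.$$
The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(dT)$.

### 3.2 Framework

The input distribution $P=P_1\otimes\dots\otimes P_d$ is fixed and unknown. Each $P_i$ is an arbitrary distribution on $[0,1]$.

In iteration $t$, the learner chooses a *query* $z_t$ of the form $z=(I,x^I)$ with $I\in\mathcal I$ and $x^I\in[0,1]^I$. Each variable $i\in\bar I$ is drawn afresh from $P_i$. The learner observes the completed input $x_t$ and the output $y_t$. We write $P_z$ for the law of the completed input under query $z$.

We use the regularity conditions of Hayashi et al. (2022, Theorem 2), with their two pairs of constants merged.

**Assumption 1** We have $k(x,x)\le1$, and the sample paths of $f$ are continuously differentiable. There are $a,b\ge1$ such that for all $l>0$ and $i\in[d]$,
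$$\mathbb P\Big(\sup_x|f(x)|>l\Big)\le ae^{-(l/b)^2},\qquad\mathbb P\Big(\sup_x|\partial f(x)/\partial x^{(i)}|>l\Big)\le ae^{-(l/b)^2}.$$

### 3.3 Regret

The value of a query $z$ for a function $h$ is $V_h(z)=\int h\,dP_z$. The performance measure is
$$\mathrm{BayesRegret}(T)=\sum_{t=1}^T\mathbb E\Big[\sup_zV_f(z)-V_f(z_t)\Big].$$

Our bounds involve the following index. For $\mathcal C\subset\mathcal I_{\max}$ and $I\in\mathcal C$, the *private variables* of $I$ are those that no other member of $\mathcal C$ leaves uncontrolled:
$$S(I,\mathcal C)=\bar I\setminus\bigcup_{J\in\mathcal C\setminus\{I\}}\bar J.$$
With $\psi(u,v)=\min\{u^{3/2},v\}$, define
$$\Psi=\max_{\mathcal C\subset\mathcal I_{\max}}\ \sum_{I\in\mathcal C}\psi\big(|S(I,\mathcal C)|,|I|\big).\tag{4}$$
Taking $|\mathcal C|=1$ shows that $\Psi\ge1$.

**Proposition 1** *Let $\zeta=\min\{m^{1/2},\kappa^{1/3}\}$. Every nontrivial family satisfies $\Psi\le2\kappa\zeta$. The family of all $\kappa$-element subsets of $[d]$ satisfies $\Psi\ge\kappa\zeta/\sqrt2$.*

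*Proof* For $u\le m$, we have $\psi(u,\kappa)\le um^{1/2}$ and $\psi(u,\kappa)\le(u^{3/2})^{2/3}\kappa^{1/3}$. Hence $\psi(u,\kappa)\le u\zeta$. Fix $I\in\mathcal C$, which contributes at most $\kappa\le\kappa\zeta$ to (4). The private sets of the other members are disjoint subsets of $I$, so these members contribute at most $\kappa\zeta$ in total.

For the second claim, let $u=\min\{m,\lfloor\kappa^{2/3}\rfloor\}$ and $N=\lfloor\kappa/u\rfloor+1\ge2$. Choose disjoint sets $S_1,\dots,S_N,R\subset[d]$ with $|S_j|=u$ and $|R|=m-u$. They fit because $(N-1)u+m\le d$. The control sets with complements $S_j\cup R$ give $\Psi\ge Nu^{3/2}\ge\kappa\sqrt u\ge\kappa\zeta/\sqrt2$. $\square$

## 4 Algorithm

We propose phased elimination with partially specified queries (PEPSQ). Each phase first estimates the input distribution, then reduces the uncertainty about $f$, and finally discards poor queries.

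For a horizon $T\ge2$, put
$$\Lambda=\log(2dT),\qquad L=1+\lfloor\log_2d\rfloor,\qquad\delta=T^{-3},$$
$$\lambda=\sqrt{2\log(1/\delta)},\qquad M=b\sqrt{\log(a(d+1)/\delta)}.$$
Phase $\ell\ge1$ has two stages of $n_\ell$ iterations each and an accuracy parameter $\varepsilon_\ell$, where
$$n_\ell=2^\ell\lceil2L^2\Psi\rceil,\qquad\varepsilon_\ell=48L\sqrt{\Lambda/2^\ell}.$$
It uses only queries from an active set $\mathcal Z_\ell$. The initial set $\mathcal Z_1$ contains all $(I,x^I)$ with $I\in\mathcal I_{\max}$ and coordinates in the grid $\{j/(dT):j\in[dT]\}$.

### 4.1 Estimation of the input distribution

For $s\in\{0,\dots,L-1\}$, let $\mathcal J_s$ be the family of control sets that occur in $\mathcal Z_\ell$ and satisfy $2^s\le|I|<2^{s+1}$. For $r\in\{0,\dots,L-1\}$, choose
$$\mathcal C_{r,s}\in\operatorname*{argmax}_{\mathcal C\subset\mathcal J_s}\Big\{\Big|\bigcup_{I\in\mathcal C}\bar I\Big|-\big(2^r-\tfrac12\big)|\mathcal C|\Big\},\qquad U_{r,s}=\bigcup_{I\in\mathcal C_{r,s}}\bar I.\tag{5}$$
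For each $I\in\mathcal C_{r,s}$, *batch* $(r,s)$ submits an active query with control set $I$ exactly
$$n_{r,s}=\lceil2^\ell\psi(2^r,2^s)\rceil$$
times. The schedule of all batches is fixed at the start of the phase.

For $i\in U_{0,s}$, let $r(i,s)$ be the largest $r$ with $i\in U_{r,s}$. For this $r$, let $\hat P_{i,s}$ be the empirical distribution of the first $n_{r,s}$ uncontrolled values of variable $i$ in batch $(r,s)$. For an active query $z=(I,x^I)$ with $I\in\mathcal J_s$, define $\hat V_h(z)$ like $V_h(z)$, with $\hat P_{i,s}$ in place of $P_i$.

Lemma 4 in Appendix A shows that these estimates are well defined and that the batches take at most $n_\ell$ iterations.

### 4.2 Acquisition function

In the second stage, let $\hat s_t(z)$ be the posterior standard deviation of $\hat V_f(z)$ after iteration $t$. PEPSQ draws $g_t\sim\mathcal{GP}(\mu_{t-1},k_{t-1})$ and submits
$$z_t\in\operatorname*{argmax}_{z\in\mathcal Z_\ell}\Big\{|\hat V_{g_t-\mu_{t-1}}(z)|+\lambda\hat s_{t-1}(z)\Big\}.\tag{6}$$
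Let $\mathbb E_t$ denote expectation given the history up to iteration $t$. The confidence radius is
$$\rho_t=\mathbb E_t\max_{z\in\mathcal Z_\ell}|\hat V_{f-\mu_t}(z)|+\lambda\max_{z\in\mathcal Z_\ell}\hat s_t(z).$$
It depends only on the posterior and the empirical distributions. At the last iteration $t_\ell$ of the phase, PEPSQ sets $e_\ell=\rho_{t_\ell}+M\varepsilon_\ell$ and
$$\mathcal Z_{\ell+1}=\Big\{z\in\mathcal Z_\ell:\hat V_{\mu_{t_\ell}}(z)\ge\max_{z'\in\mathcal Z_\ell}\hat V_{\mu_{t_\ell}}(z')-2e_\ell\Big\}.\tag{7}$$

> **Algorithm 1** PEPSQ
>
> **Input:** a GP prior, the constants $a,b$, a horizon $T$, and a family $\mathcal I$
>
> For $\ell=1,2,\dots$, until $T$ queries have been made:
> 1. Run all batches $(r,s)$. Add arbitrary active queries until $n_\ell$ iterations are used.
> 2. Make $n_\ell$ queries according to (6).
> 3. Update the active set by (7).

### 4.3 Regret bound

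**Theorem 1** *Suppose that Assumption 1 holds. For every nontrivial family $\mathcal I$, every product distribution $P$, and every $T\ge2$, PEPSQ satisfies*
$$\mathrm{BayesRegret}(T)\le C\left(\sqrt{\kappa T\gamma_T\log(2dT)}+b\sqrt{\Psi T}\,\log(2dT)\log^{5/2}(2d)\right),$$
*where $C$ depends only on $a$ and $\sigma$.*

The proof is in Appendix A. Its central estimate concerns $u$ independent variables with $n$ samples each. Replacing their distributions by empirical ones one at a time, as in the proof of (1), gives an error $\tilde O(u/\sqrt n)$.

We instead divide each coordinate into $q$ cells. The errors in the cell masses add in squared Hellinger distance and cost $\tilde O(\sqrt{uq/n})$. The errors inside the cells add in transport distance and cost $\tilde O(u/\sqrt{qn})$. The choice $q\approx\sqrt u$ gives $\tilde O(\sqrt{u^{3/2}/n})$. A union bound over the queries gives the alternative $\tilde O(\sqrt{|I|/n})$. These two bounds are the two arguments of the minimum in $\psi$.

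## 5 Lower bounds

### 5.1 Lower bound for all algorithms

**Theorem 2** *There is an absolute constant $c_1>0$ with the following property. For every nontrivial family $\mathcal I$ and every $T\ge(\kappa+1)^2\Psi$, there is a smooth function $\phi$ with $\|\phi\|\le1$ such that, in each of the two models below, every algorithm satisfies*
$$\mathrm{BayesRegret}(T)\ge c_1\sqrt{\Psi T}$$
*for some product distribution $P$.*

1. *The objective is $f=\phi$ and is known to the learner.*
2. *The prior is $\mathcal{GP}(0,k)$ with $k(x,x')=\phi(x)\phi(x')$. This prior satisfies Assumption 1 with $a=1$ and $b=\sqrt2$, and $\gamma_T\le\frac12\log(1+T/\sigma^2)$.*

The proof is in Appendix B. The difficulty is that a perturbation of a distribution can be detected with far fewer samples than are needed to learn it. We therefore perturb the private variables of every control set in an extremal subfamily. The objective rewards the perturbation for only one of these sets, and deciding whether a perturbation is rewarded requires many samples.

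A known objective with $\|f\|\le1$ satisfies Assumption 1 with $a=e$, $b=1$, and $\gamma_T=0$. The two theorems and Proposition 1 thus give the following.

**Corollary 1** *For every nontrivial family and every $T\ge(\kappa+1)^2\Psi$, the minimax regret with a known objective is*
$$\sup_{\|f\|\le1}\ \inf_{\text{algorithm}}\ \sup_{P\text{ product}}\mathrm{BayesRegret}(T)=\tilde\Theta(\sqrt{\Psi T}).$$
*For the family of all $\kappa$-element sets, this equals $\tilde\Theta\big(\sqrt{\kappa T}\min\{m^{1/4},\kappa^{1/6}\}\big)$.*

**Table 1** Coefficient of $\sqrt T$ in the price of the unknown distribution, up to constants and logarithms

| Family | Bound (1) | Optimal |
|---|---|---|
| One control set | $\sqrt{dm}$ | $\min\{m^{3/4},\kappa^{1/2}\}$ |
| Two complementary halves | $d$ | $d^{1/2}$ |
| All $\kappa$-element sets, $m\le\kappa^{2/3}$ | $\sqrt{dm}$ | $d^{1/2}m^{1/4}$ |
| All $\kappa$-element sets, $m\ge\kappa^{2/3}$ | $\sqrt{dm}$ | $\kappa^{2/3}$ |

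The second term of (1) also cannot be absorbed into the first. Take all sets of size $d/2$ and the kernel of Theorem 2. With a known distribution, Thompson sampling has regret $\tilde O(\sqrt{dT})$ (Hayashi et al. 2022, Theorem 1). With an unknown distribution, every algorithm has worst-case regret $\Omega(d^{2/3}\sqrt T)$. When $T$ is polynomial in $d$, the gap is polynomial in $d$.

### 5.2 Lower bound for TSPSQ-UNKNOWN

TSPSQ-UNKNOWN maximizes the empirical expectation of a posterior sample plus the bonus $\sum_{i\in\bar I}\alpha\log t/\sqrt{N_i}$. Here $N_i$ counts the earlier uncontrolled observations of variable $i$, and we take $1/\sqrt0=\infty$. The prescribed value of $\alpha$ is twice the scale constant in the tail bound for the derivatives.

**Proposition 2** *Let $d$ be even, let $T\ge8$, and let $\mathcal I$ consist of two complementary sets of size $d/2$. There are a product distribution and a rank-one kernel, satisfying Assumption 1 with $a=1$ and $b=\sqrt2$, for which TSPSQ-UNKNOWN with any $\alpha\ge1$ has*
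$$\mathrm{BayesRegret}(T)=\Omega\big(\min\{T,\ d\sqrt T\log T\}\big).$$
*For this kernel, every valid scale constant gives $\alpha\ge1$.*

The proof is in Appendix C. This family has $\Psi=d$, so PEPSQ has regret $\tilde O(\sqrt{dT})$ on the same instance.

## 6 Related work

The closest work is Hayashi et al. (2022), from which we take the model and the assumptions. Their model contains BO with environmental variables (Williams et al. 2000) as the case of one control set. Tay et al. (2023) and Hoang et al. (2024) added costs to the control sets and assumed known input distributions. We know of no earlier improvement of the second term in (1), and of no matching lower bound.

With a known objective, BOPSQ is a semi-bandit problem with a nonlinear reward. Merlis and Mannor (2020) proved lower bounds for rewards determined by the means of the arms. Chen et al. (2016) allowed dependence on the entire distributions and obtained, in our notation, $O(\sqrt{dmT\log T})$ for bounded monotone rewards. More recently, Zhuo and Nagarajan (2026) and Hu and Ghuge (2026) reached the dependence $\sqrt{dT}$ under monotonicity conditions. Theorem 2 shows that smoothness cannot replace such conditions. Harada et al. (2026) treated non-monotone problems. For finite supports, their nearly tight rate is $\sqrt{ST}$, with $S$ of the order of the total support size. Our upper bound allows arbitrary supports.

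Guo et al. (2021) used the Hellinger distance to analyze product empirical distributions on finite domains. The first half of Lemma 2 is their argument. We combine it with a transport bound inside the cells, which retains the rate $n^{-1/2}$ on a continuous domain and produces the exponent $3/4$. Lemma 3 uses the averaging argument of Hoeffding (1963).

PEPSQ follows the elimination scheme of Even-Dar et al. (2006). Exploring through a small cover of the active actions is familiar from bandits with feedback graphs (Cohen et al. 2016). There too, a combinatorial index governs the regret at large horizons (Alon et al. 2015). Our analysis of (6) adapts the posterior sampling argument of Russo and Van Roy (2014).

The lower bound uses paired perturbations as in Paninski (2008) and soft covering by random codebooks (Wyner 1975; Han and Verdú 1993). Comparing two mixtures is a standard method in nonsmooth functional estimation (Lepski et al. 1999).

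## 7 Conclusion

With independent inputs, fixed regularity constants, and $T\ge(\kappa+1)^2\Psi$, the worst-case price of an unknown input distribution in BOPSQ is $\tilde\Theta(\sqrt{\Psi T})$. It is at most $\tilde O(\kappa^{2/3}\sqrt T)$, however many variables are left to chance.

The lower bound is a worst-case statement over objectives or kernels. For a particular kernel, the constants in Assumption 1 may grow with $d$, and the information gain term may dominate. We make no optimality claim for that term. The logarithmic factors, the exact rate at shorter horizons, and an efficient implementation remain open.

## A Proof of Theorem 1

### A.1 Product empirical distributions

**Lemma 1** *Let $\hat p$ be the empirical distribution of $n$ independent draws from a distribution $p$ on $[0,1]$, and let $y>0$. With probability at least $1-2(n+1)^2e^{-y}$, every interval $A$ satisfies*
$$\big|\sqrt{\hat p(A)}-\sqrt{p(A)}\big|\le(\sqrt y+\sqrt2)/\sqrt n.$$

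*Proof* Represent the draws as images of uniform variables under the quantile function of $p$. Preimages of intervals are intervals, so we may assume that $p$ is uniform.

The Bernoulli divergence satisfies $\mathrm{kl}(v,v')\ge(\sqrt v-\sqrt{v'})^2$. By the Chernoff bound, the deviation for a fixed interval exceeds $\sqrt{y/n}$ with probability at most $2e^{-y}$. Take a union bound over the closed intervals with endpoints in $\{0,1/n,\dots,1\}$.

Every interval $A$ lies between two such intervals, the inner one possibly empty, whose lengths differ from that of $A$ by at most $2/n$. This adds at most $\sqrt{2/n}$ to the deviation. $\square$

**Lemma 2** *For $i\in[u]$, let $p_i,\hat p_i$ be distributions on $[0,1]$ with $|\sqrt{\hat p_i(A)}-\sqrt{p_i(A)}|\le\eta$ for all intervals $A$. If $h:[0,1]^u\to[-1,1]$ is 1-Lipschitz in each coordinate, then*
$$\Big|\int h\,d\textstyle\bigotimes_ip_i-\displaystyle\int h\,d\textstyle\bigotimes_i\hat p_i\Big|\le7u^{3/4}\eta.$$

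*Proof* Partition $[0,1]$ into $q=\lceil\sqrt u\rceil$ intervals of length $1/q$, called cells. Define $\tilde p_i$ on a cell $B$ as $(\hat p_i(B)/p_i(B))\,p_i$ if $p_i(B)>0$, and as $\hat p_i$ otherwise. Thus $\tilde p_i(B)=\hat p_i(B)$.

Write $H^2(p,p')=\int(\sqrt{dp}-\sqrt{dp'})^2$. Then
$$H^2(p_i,\tilde p_i)=\sum_B\big(\sqrt{p_i(B)}-\sqrt{\hat p_i(B)}\big)^2\le q\eta^2.$$
The quantity $H^2$ is subadditive over products, and $\int|dp-dp'|\le2H(p,p')$. Hence replacing all $p_i$ by $\tilde p_i$ changes the integral by at most $2\eta\sqrt{uq}$.

Next, fix $x$ in a cell $B$. Put $A=B\cap[0,x]$ and $s_B=\sqrt{p_i(B)}+\sqrt{\hat p_i(B)}$. Since $\tilde p_i$ and $\hat p_i$ have equal cell masses, their distribution functions differ at $x$ by $|\tilde p_i(A)-\hat p_i(A)|$. This is zero if $p_i(B)=0$. Otherwise it is at most
$$|\tilde p_i(A)-p_i(A)|+|p_i(A)-\hat p_i(A)|\le|\hat p_i(B)-p_i(B)|+\eta s_B\le2\eta s_B.$$
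By the Cauchy–Schwarz inequality, $\sum_Bs_B\le2\sqrt q$. The $L^1$ distance between the two distribution functions is therefore at most $4\eta/\sqrt q$. By integration by parts, replacing $\tilde p_i$ by $\hat p_i$ for one $i$ at a time changes the integral by at most $4u\eta/\sqrt q$ in total.

Since $\sqrt u\le q\le2\sqrt u$, the two errors sum to at most $(2\sqrt2+4)u^{3/4}\eta$. $\square$

**Lemma 3** *For $i\in[u]$, let $\hat p_i$ be the empirical distribution of $n$ draws from $p_i$, with all $un$ draws independent. For a fixed $h$ with $|h|\le1$ and $y>0$,*
$$\mathbb P\Big(\Big|\int h\,d\textstyle\bigotimes_i\hat p_i-\displaystyle\int h\,d\textstyle\bigotimes_ip_i\Big|>\sqrt{2y/n}\Big)\le2e^{-y}.$$

*Proof* Denote the draws by $X_{i,j}$. The empirical integral is the average, over all permutations $\pi_1,\dots,\pi_u$ of $[n]$, of
$$\frac1n\sum_{j=1}^nh(X_{1,\pi_1(j)},\dots,X_{u,\pi_u(j)}).$$
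Each such expression is a mean of $n$ independent variables in $[-1,1]$ with the correct expectation. By Jensen's inequality and Hoeffding's lemma, the moment generating function of the error at $\tau$ is at most $e^{\tau^2/(2n)}$. The Chernoff bound gives the claim. $\square$

### A.2 The first stage

Fix a phase $\ell$. For $I\in\mathcal J_s$, let $B_r(I)=\{i\in\bar I:r(i,s)=r\}$.

**Lemma 4** *The batches take at most $n_\ell$ iterations. For every $I\in\mathcal J_s$, the sets $B_0(I),\dots,B_{L-1}(I)$ partition $\bar I$, and $|B_r(I)|<2^{r+1}$.*

*Proof* Removing a member of $\mathcal C_{r,s}$ cannot increase the objective in (5), so every member has at least $2^r$ private variables. By (4), $|\mathcal C_{r,s}|\psi(2^r,2^s)\le\Psi$. Since $n_{r,s}\le2^{\ell+1}\psi(2^r,2^s)$, each of the $L^2$ batches takes at most $2^{\ell+1}\Psi$ iterations.

Adding a member cannot increase the objective either, so $|\bar I\setminus U_{r,s}|<2^r$ for all $I\in\mathcal J_s$. The case $r=0$ gives $\bar I\subset U_{0,s}$. For $r<L-1$, we have $B_r(I)\subset\bar I\setminus U_{r+1,s}$. Finally, $|B_{L-1}(I)|\le d<2^L$. $\square$

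Define the seminorm
$$\Delta_\ell(h)=\max_{z\in\mathcal Z_\ell}|\hat V_h(z)-V_h(z)|.$$
The phase lengths are deterministic. We call a phase *complete* if it ends by iteration $T$.

**Lemma 5** *For every complete phase, $\mathbb P(\Delta_\ell(f)>\|f\|\varepsilon_\ell\mid f)\le\delta$.*

*Proof* Condition on $f$ and the history before the phase. The schedule is then fixed, so the uncontrolled values in the batches are independent draws from their marginals.

Apply Lemma 1 with $y=6\Lambda$ to each $\hat P_{i,s}$. There are at most $d^2$ such distributions, and $n_{r,s}\le T$. Outside an event of probability $2d^2(T+1)^2(2dT)^{-6}\le\delta/2$, all of them satisfy the hypothesis of Lemma 2 with $\eta=4\sqrt{\Lambda/n_{r,s}}$, where $r=r(i,s)$.

Fix an active query $z=(I,x^I)$ with $I\in\mathcal J_s$. Pass from $V_f(z)$ to $\hat V_f(z)$ by replacing the marginals on $B_0(I),B_1(I),\dots$ in turn. At step $r$, the integrand is $f$ with $x^I$ fixed and all other blocks integrated out. Its absolute value and coordinatewise Lipschitz constants are at most $\|f\|$. It is independent of the samples for $B_r(I)$.

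By Lemmas 2 and 4, step $r$ changes the value by at most
$$28\cdot2^{3(r+1)/4}\|f\|\sqrt{\Lambda/n_{r,s}}\le48\|f\|\sqrt{2^{3r/2}\Lambda/n_{r,s}}.$$
By Lemma 3 with $y=6|I|\Lambda$, the change is also at most $5\|f\|\sqrt{2^s\Lambda/n_{r,s}}$, except with probability $2(2dT)^{-6|I|}$. At most $(d^2T)^j$ active queries have $|I|=j$. The total probability of these exceptions is therefore at most
$$2L\sum_{j\ge1}(d^2T)^j(2dT)^{-6j}\le\delta/2.$$

Outside all exceptional events, each of the $L$ steps changes the value by at most
$$48\|f\|\sqrt{\psi(2^r,2^s)\Lambda/n_{r,s}}\le48\|f\|\sqrt{\Lambda/2^\ell}.\qquad\square$$

Assumption 1 gives $\mathbb P(\|f\|>l)\le a(d+1)e^{-(l/b)^2}$. Therefore
$$\mathbb P(\|f\|>M)\le\delta,\qquad\mathbb E\|f\|^2\le\bar M^2:=b^2\big(1+\log(a(d+1))\big).$$
We always have $\Delta_\ell(f)\le2\|f\|$, and $2\delta\le\varepsilon_\ell$ in a complete phase. Lemma 5 thus implies
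$$\mathbb E\Delta_\ell(f)\le2\bar M\varepsilon_\ell.\tag{8}$$

### A.3 The second stage

From here to the end of Appendix A, implied constants depend only on $a$ and $\sigma$.

**Lemma 6** *For every complete phase,*
$$\mathbb E\rho_{t_\ell}=O\Big(\sqrt{\kappa\Lambda\gamma_T/n_\ell}+\sqrt\Lambda\,\bar M\varepsilon_\ell+1/T\Big).$$

*Proof* Consider an iteration $t$ of the second stage, and put $h_t=g_t-\mu_{t-1}$. Each of the two terms of $\rho_{t-1}$ is at most the conditional expectation of the maximum in (6). Hence
$$\rho_{t-1}\le2\,\mathbb E_{t-1}\big[|\hat V_{h_t}(z_t)|+\lambda\hat s_{t-1}(z_t)\big].\tag{9}$$

We first pass from empirical values to true values. Given the history, $\Delta_\ell$ is a fixed seminorm and $h_t$ has the law of $f-\mu_{t-1}$. Since $\mu_{t-1}=\mathbb E_{t-1}f$, Jensen's inequality gives
$$D_t:=\mathbb E_{t-1}\Delta_\ell(h_t)\le\mathbb E_{t-1}\Delta_\ell(f)+\Delta_\ell(\mu_{t-1})\le2\,\mathbb E_{t-1}\Delta_\ell(f).\tag{10}$$
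Let $s_{t-1}(z)\le1$ be the posterior standard deviation of $V_f(z)$. For fixed $z$, the difference $\hat V_{h_t}(z)-V_{h_t}(z)$ is conditionally a centered Gaussian variable with mean absolute value at most $D_t$. Its standard deviation is at most $\sqrt{\pi/2}\,D_t$. Consequently, for all active $z$,
$$\hat s_{t-1}(z)\le s_{t-1}(z)+2D_t,\qquad|\hat V_{h_t}(z)|\le|V_{h_t}(z)|+\Delta_\ell(h_t).\tag{11}$$

Put $\beta=\sqrt{2\log(T|\mathcal Z_1|)}=O(\sqrt{\kappa\Lambda})$. A standard Gaussian variable $W$ satisfies $\mathbb E(|W|-\beta)_+\le e^{-\beta^2/2}$. Therefore
$$\begin{aligned}\mathbb E_{t-1}|V_{h_t}(z_t)|&\le\beta\,\mathbb E_{t-1}s_{t-1}(z_t)+\sum_{z\in\mathcal Z_\ell}\mathbb E_{t-1}\big(|V_{h_t}(z)|-\beta s_{t-1}(z)\big)_+\\&\le\beta\,\mathbb E_{t-1}s_{t-1}(z_t)+1/T.\end{aligned}\tag{12}$$
Minkowski's inequality gives $s_{t-1}(z)\le\int\sigma_{t-1}\,dP_z$. Since $x_t$ is drawn from $P_{z_t}$, we get $\mathbb E s_{t-1}(z_t)\le\mathbb E\sigma_{t-1}(x_t)$. Combining this with (8)–(12),
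$$\mathbb E\rho_{t-1}\le2(\beta+\lambda)\mathbb E\sigma_{t-1}(x_t)+8(1+2\lambda)\bar M\varepsilon_\ell+2/T.\tag{13}$$

During the stage, the posterior covariance matrix of $(\hat V_f(z))_{z\in\mathcal Z_\ell}$ decreases in the positive semidefinite order. A centered Gaussian vector with the larger covariance can be written as one with the smaller covariance plus an independent centered vector. Jensen's inequality then shows that $\rho_t$ is nonincreasing along every history.

Thus $\rho_{t_\ell}$ is at most the average of $\rho_{t-1}$ over the stage. Average (13) over its $n_\ell$ iterations, and apply (2) with the Cauchy–Schwarz inequality. $\square$

### A.4 Completion of the proof

Suppose that $I\subset I'$. By independence, the value of a query on $I$ is an average of values of queries on $I'$. An optimal query can therefore be taken on a maximal set. Rounding it to the grid loses at most $\|f\|/T$. At a total expected cost of at most $\bar M$, we may thus measure regret against a maximizer $z^\circ$ of $V_f$ over $\mathcal Z_1$.

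Let $\mathcal G$ be the event that $\|f\|\le M$ and that every complete phase satisfies
$$\Delta_\ell(f)\le\|f\|\varepsilon_\ell,\qquad\max_{z\in\mathcal Z_\ell}|\hat V_{f-\mu_{t_\ell}}(z)|\le\rho_{t_\ell}.$$
There are at most $T/2$ complete phases. By Lemma 5 and (3), $\mathbb P(\mathcal G^c)\le(1+T)\delta\le2/T^2$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $2T\,\mathbb E[\|f\|\mathbb 1_{\mathcal G^c}]\le3\bar M$ to the regret.

The first phase contributes at most $2\bar M\min\{T,2n_1\}=O(\bar ML\sqrt{\Psi T})$.

On $\mathcal G$, every $z\in\mathcal Z_\ell$ satisfies $|\hat V_{\mu_{t_\ell}}(z)-V_f(z)|\le e_\ell$. By (7) and induction, $z^\circ$ is never discarded, and every query in $\mathcal Z_{\ell+1}$ has value at least $V_f(z^\circ)-4e_\ell$. Phase $\ell+1$ has at most $4n_\ell$ iterations. The remaining regret is therefore at most
$$16\sum_{\ell\text{ complete}}n_\ell\,\mathbb Ee_\ell.$$

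We have $M=O(b\sqrt\Lambda)$, $\bar M=O(b\sqrt L)$, and $n_\ell\varepsilon_\ell=O(L^2\sqrt{\Lambda\Psi n_\ell})$. Since the lengths double, the complete phases satisfy $\sum_\ell\sqrt{n_\ell}=O(\sqrt T)$. Lemma 6 now bounds the last sum by
$$O\big(\sqrt{\kappa\Lambda\gamma_TT}+bL^{5/2}\Lambda\sqrt{\Psi T}\big).$$
This also dominates the other contributions. $\square$

## B Proof of Theorem 2

Let $\{I_1,\dots,I_N\}\subset\mathcal I_{\max}$ attain (4). Deleting a member with no private variable does not shrink the other private sets. We may therefore assume that all private sets $S_j$ are nonempty. The sets $S_2,\dots,S_N$ are disjoint subsets of $I_1$, so $N\le\kappa+1$ and $T\ge N^2\Psi$.

Put $u_j=|S_j|$ and $\psi_j=\psi(u_j,|I_j|)\ge1$, so that $\sum_j\psi_j=\Psi$. Define
$$\varepsilon=\frac1{20}\sqrt{\frac\Psi T},\qquad q_j=200\lceil\sqrt{u_j}\rceil,\qquad p_j=u_jq_j,$$
$$K_j=2^{10+\lceil\psi_j\rceil},\qquad\tau_j=\Big\lfloor\frac{\psi_j}{10\varepsilon^2}\Big\rfloor.$$
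Note that $\varepsilon\le1/20$ and $p_j\ge200\psi_j$.

### B.1 Input distributions

Variables outside $\bigcup_jS_j$ equal zero when uncontrolled. For block $j$ and $r\in[q_j]$, define two points in $[0,1/3]$ by
$$\xi_{r,+}=\frac{2r-1}{6q_j},\qquad\xi_{r,-}=\frac{2r}{6q_j}.$$
Given a sign array $\theta\in\{\pm1\}^{S_j\times[q_j]}$, let the variables $i\in S_j$ be independent with
$$P_i(\{\xi_{r,\pm}\})=\frac{1\pm\varepsilon\theta_{i,r}/\sqrt{u_j}}{2q_j}.$$
Let $Q_\theta$ be the law of $\tau_j$ independent copies of the vector $(X^{(i)})_{i\in S_j}$.

**Lemma 7** *For each $j$, there are three lists $\Theta_j^0,\Theta_j^1,\Theta_j^2$ of $K_j$ sign arrays each with the following properties.*

1. *Arrays $\theta,w$ from different lists satisfy $\langle\theta,w\rangle\le p_j/2$.*
2. *The mixtures $Q_j^c=K_j^{-1}\sum_{\theta\in\Theta_j^c}Q_\theta$ satisfy $\mathrm{TV}(Q_j^0,Q_j^c)\le1/8$ for $c=1,2$.*

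*Proof* We omit the subscript $j$. Draw all $3K$ arrays independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most
$$3K^2e^{-p/8}\le3\cdot2^{22}\,4^\psi e^{-25\psi}<1/2.$$

Let $\bar Q$ be the average of $Q_\theta$ over all sign arrays. For any $\theta$ and $\theta'$, the $\chi^2$ divergence between the two laws of a single variable is at most $4(\varepsilon^2/u)/(1-\varepsilon^2/u)\le6\varepsilon^2/u$. Convexity of $v\mapsto1/v$ gives
$$\sum_\omega\frac{Q_\theta(\omega)^2}{\bar Q(\omega)}\le\mathbb E_{\theta'}\sum_\omega\frac{Q_\theta(\omega)^2}{Q_{\theta'}(\omega)}\le\Big(1+\frac{6\varepsilon^2}u\Big)^{u\tau}\le e^{0.6\psi}\le2^\psi.$$
The arrays in a list are independent, so
$$\mathbb E\chi^2(Q^c\,\|\,\bar Q)=\sum_\omega\frac{\operatorname{Var}Q^c(\omega)}{\bar Q(\omega)}\le\frac{2^\psi}K\le2^{-10}.$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we get $\mathbb E\,\mathrm{TV}(Q^c,\bar Q)\le1/64$. By Markov's inequality, $\sum_{c=0}^2\mathrm{TV}(Q^c,\bar Q)$ exceeds $1/8$ with probability at most $3/8$. Both properties therefore hold with positive probability. $\square$

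### B.2 Objective function

For $w\in\Theta_j^1\cup\Theta_j^2$ and $i\in S_j$, choose a smooth function $h_{w,i}:[0,1]\to[-1,1]$ with $h_{w,i}(\xi_{r,\pm})=\pm w_{i,r}$ and $|h_{w,i}'|\le24q_j$. This is possible because consecutive points are $1/(6q_j)$ apart. With $\mathbf i=\sqrt{-1}$, set
$$F_{j,w}(x)=1+\operatorname{Im}\prod_{i\in S_j}\Big(1+\frac{\mathbf i\,h_{w,i}(x^{(i)})}{\sqrt{u_j}}\Big).$$
Every subproduct has modulus at most $(1+1/u_j)^{u_j/2}\le\sqrt e$. Moreover, $q_j/\sqrt{u_j}\le400$. Hence $\|F_{j,w}\|$ is bounded by an absolute constant.

Suppose that block $j$ has parameter $\theta$. By independence,
$$\mathbb EF_{j,w}=1+\operatorname{Im}\prod_{i\in S_j}(1+\mathbf iv_i),\qquad v_i=\frac\varepsilon{p_j}\sum_rw_{i,r}\theta_{i,r}.$$
Since $\sum_i|v_i|\le\varepsilon$, the terms of degree $n$ in the product have total modulus at most $\varepsilon^n/n!$. Only odd degrees contribute to the imaginary part. Thus
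$$\Big|\mathbb EF_{j,w}-1-\varepsilon\frac{\langle w,\theta\rangle}{p_j}\Big|\le\sinh\varepsilon-\varepsilon\le\frac\varepsilon8.\tag{14}$$

We next let the controlled variables select one of these functions. Fix smooth functions $\chi_0,\dots,\chi_{4096}:[0,1]\to[0,1]$ with pairwise disjoint supports, such that $\chi_0=1$ on $[0,1/3]$ and each of the others attains the value 1.

Give each array $w\in\Theta_j^1\cup\Theta_j^2$ its own label $\nu(w)\in[4096]^{I_j}$. There are enough labels because $2K_j\le2^{11+|I_j|}\le4096^{|I_j|}$. Define
$$G_{j,w}(x)=\prod_{i\in I_j}\chi_{\nu_i(w)}(x^{(i)})\prod_{i\notin I_j}\chi_0(x^{(i)}),\qquad\Phi=\sum_{j,w}G_{j,w}F_{j,w},$$
where the sum runs over distinct pairs $(j,w)$. The functions $G_{j,w}$ have pairwise disjoint supports. Hence $\|\Phi\|\le C_1$ for an absolute constant $C_1$.

All uncontrolled values lie in $[0,1/3]$, so each $G_{j,w}$ is determined by the query alone. It vanishes unless the control set contains $I_j$, and by maximality this means that the control set equals $I_j$. Every query is therefore of one of two kinds.

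- It is *idle* if all $G_{j,w}$ vanish. Its value is 0.
- It has *type* $(j,w)$ if $G_{j,w}>0$. Its control set is then $I_j$, so it reveals no variable of $S_l$ for $l\ne j$. Its value is at most $\mathbb EF_{j,w}$, and some query of this type attains that value.

By (14), the optimal value always exceeds $1/2$. Each idle query thus has regret at least $1/2$.

### B.3 Regret

Fix any randomized algorithm for the known objective $\Phi$. The outputs are functions of the observed inputs and independent noise, so we count the noise as part of the algorithm's randomness.

Under the prior $H_0$, the block parameters $\theta_l$ are drawn independently and uniformly from the lists $\Theta_l^0$. For $c\in\{1,2\}$, the prior $H_{j,c}$ differs only in that $\theta_j$ is drawn from $\Theta_j^c$.

Let $T_0$ count the idle queries. Let $T_{j,c}$ count the queries of type $(j,w)$ with $w\in\Theta_j^c$, and put $T_j=T_{j,1}+T_{j,2}$.

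Under $H_{j,c}$, a query of type $(j,\theta_j)$ attains value at least $1+7\varepsilon/8$. By Lemma 7 and (14), every query not counted by $T_{j,c}$ has value at most $1+5\varepsilon/8$. The regret is therefore at least
$$\frac\varepsilon4(T-T_{j,c}).\tag{15}$$

If $\mathbb E_{H_0}T_0\ge T/N$, then the expected regret under $H_0$ is at least $T/(2N)\ge\sqrt{\Psi T}/2$.

Otherwise, $\sum_j\mathbb E_{H_0}(T_j+T_0)\le2T$. Some $j$ then satisfies $\mathbb E_{H_0}(T_j+T_0)\le2T\psi_j/\Psi$. By Markov's inequality,
$$\mathbb P_{H_0}(T_j+T_0\ge\tau_j+1)\le\frac{20\varepsilon^2T}\Psi=\frac1{20}.$$
Since $T_{j,1}+T_{j,2}\le T$, some $c\in\{1,2\}$ satisfies $\mathbb P_{H_0}(T_{j,c}\le T/2)\ge1/2$. Hence the event
$$\mathcal E=\{T_j+T_0\le\tau_j,\ T_{j,c}\le T/2\}$$
has probability at least $9/20$ under $H_0$.

For each block $l$, generate in advance a sequence of copies of $(X^{(i)})_{i\in S_l}$ that are independent given $\theta_l$. Consume the next copy whenever the query is idle or has type $(l,\cdot)$, and reveal its uncontrolled entries. This reproduces the observation model.

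The event $\mathcal E$ is determined by the first $\tau_j$ copies for block $j$, the sequences for the other blocks, and the algorithm's randomness. Indeed, it fails as soon as a further copy for block $j$ is requested. The other sequences and the algorithm's randomness are independent of block $j$ and have the same law under both priors. Lemma 7 therefore gives
$$\mathbb P_{H_{j,c}}(\mathcal E)\ge\frac9{20}-\frac18>\frac14.$$
By (15), the expected regret under $H_{j,c}$ is at least $\varepsilon T/32=\sqrt{\Psi T}/640$.

In either case, some fixed product distribution in the support of the relevant prior gives regret at least $\sqrt{\Psi T}/640$. Setting $\phi=\Phi/C_1$ proves the first part.

For the second part, write $f=Z\phi$ with $Z\sim\mathcal N(0,1)$. Assumption 1 follows from $\mathbb P(|Z|>l)\le e^{-l^2/2}$. The bound on $\gamma_T$ holds because the kernel matrix has rank at most one and trace at most $T$.

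Take any algorithm for this prior. We obtain an algorithm for the known objective $\phi$ by drawing $Z$ conditionally on $Z\ge1$ and simulating the outputs. By the first part, the new algorithm has regret at least $\sqrt{\Psi T}/(640C_1)$ for some $P$. Regret is nonnegative and is proportional to $Z$ for a fixed query when $Z>0$. The original algorithm thus has Bayes regret at least $\mathbb P(Z\ge1)\sqrt{\Psi T}/(640C_1)$ for the same $P$. $\square$

## C Proof of Proposition 2

Let $m=d/2$, and number the variables so that the control sets are $I_1=[m]$ and $I_2=[d]\setminus[m]$. Let every $P_i$ be the point mass at 0. Take
$$f(x)=Zx^{(1)}\Big(\eta+\frac{x^{(d)}}2\Big),\qquad Z\sim\mathcal N(0,1),\qquad\eta=\min\Big\{\frac12,\frac{m\log(T/2)}{2\sqrt T}\Big\}.$$
Then $\|f\|\le|Z|$, so Assumption 1 holds as stated. Also $\sup_x|\partial f/\partial x^{(1)}|\ge|Z|/2$. Every valid scale constant for the derivatives is therefore at least $1/\sqrt2$, which gives $\alpha\ge1$.

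One of $x^{(1)}$ and $x^{(d)}$ is always uncontrolled and equals zero. The best value on $I_1$ is thus $\eta Z_+$, and every query on $I_2$ has value 0.

Let $Z_t$ be the coefficient of the posterior sample in iteration $t$. Its marginal law is $\mathcal N(0,1)$. If $I_1$ and $I_2$ have been used $A_1$ and $A_2$ times so far, their maximal acquisition values are
$$\eta(Z_t)_++\frac{m\alpha\log t}{\sqrt{A_1}}\qquad\text{and}\qquad\frac{m\alpha\log t}{\sqrt{A_2}}.$$

Consider the event that $I_2$ is used at most $T/10$ times in total. On this event, every iteration $t\ge T/2+1$ has $A_2\le T/10$ and $A_1\ge2T/5$. The bonus of $I_2$ then exceeds that of $I_1$ by at least
$$\big(\sqrt{10}-\sqrt{5/2}\big)\frac{m\log(T/2)}{\sqrt T}\ge3\eta.$$
In these iterations, $I_1$ is chosen only if $Z_t\ge3$. It is chosen in at least $(T-1)/2-T/10\ge T/3$ of them. By Markov's inequality, the event has probability at most $3\,\mathbb P(Z\ge3)<0.005$.

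Since $\mathbb P(Z\ge1)>0.158$, with probability at least $0.15$ we have $Z\ge1$ and more than $T/10$ uses of $I_2$. Each such use has regret at least $\eta$. Hence $\mathrm{BayesRegret}(T)\ge0.015\,\eta T$. $\square$
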